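\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\odd}{\operatorname{odd}}

\title{A Shorter Guide to Affiliation Networks:\\ A Corrected Degree Sequence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network formation game of Borgs, Chayes, Ding and Lucier, agents pay to hold events, and two agents are linked if they meet often enough. The degree sequence theorem for this game assumes a benefit-to-cost ratio between $1/2$ and $2/3$ and a small fixed cost per event. It asserts that a sequence satisfying three counting conditions, with a cutoff $K$, is realized by a connected equilibrium with small events, up to an error depending only on $K$.

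We show that this is false as stated, and give a short proof of a corrected theorem. Under the original hypotheses we obtain the original conclusion with error at most $4(K+3)^2+\Delta/2$, where $\Delta$ measures a surplus of vertices of degree one. The extra term vanishes when there are no such vertices, and for the power laws considered in the original paper. On our counterexamples it is necessary up to a constant factor. The proof consists of one greedy reduction followed by a path and a maximal matching, and uses no outside results.
\end{abstract}

\section{Introduction}

A strategic model of social networks should be able to produce the degree distributions seen in practice. Borgs, Chayes, Ding and Lucier \cite{BCDL} proposed a game in which links are a side effect of social events. Their principal construction \cite[Theorem 5.1]{BCDL} addresses this requirement, and it is the subject of this paper.

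Let $D=(d_1,\dots,d_n)$ be a sequence of positive integers. Write $n_k$ for the number of entries equal to $k$, and $n_{\geq k}$ for the number that are at least $k$. The hypotheses in \cite{BCDL} are that, for an integer $K$,
\begin{align}
n_2+\dots+n_K&\geq \sum_{d_i>K}d_i, \tag{A1}\label{A1}\\
n_2&\leq\sum_{d_i\geq6}(d_i-3), \tag{A2}\label{A2}\\
3n_1&\leq n_{\geq4}. \tag{A3}\label{A3}
\end{align}
The benefit-to-cost ratio $\gamma$ lies in $(1/2,2/3)$, and the fixed cost of an event is small and positive. We keep these two assumptions throughout the introduction. The stated conclusion is that there is a Nash equilibrium in which nobody invites more than $K+3$ people, whose network is connected, and whose degree sequence $D'$ satisfies $\|D-D'\|_1\leq C_K$ for a constant depending only on $K$.

\paragraph{Results}
This statement cannot be proved in its printed form. The sequence with $t$ ones, $9t$ twos and $3t$ sixes satisfies the hypotheses with $K=6$, but every connected equilibrium network misses it by at least $t-2$ (Corollary \ref{cor.false}). To state the correction, put
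\[
\sigma=\sum_{d_i\geq2}(d_i-3),\qquad \omega=n_3+n_5+n_7+\cdots,\qquad \Delta=\max\{0,\,3n_1-\sigma-\omega\}.
\]
Our main result, Theorem \ref{thm.main}, gives the conclusion above with
\[
\|D-D'\|_1\leq4(K+3)^2+\Delta/2.
\]
It assumes \eqref{A1}, \eqref{A3} and the inequality $\sigma\geq0$, which is weaker than \eqref{A2}. Thus the original statement holds whenever $3n_1\leq\sigma+\omega$. This includes the case $n_1=0$ and the whole of the power law corollary in \cite{BCDL} (Corollaries \ref{cor.zero} and \ref{cor.power}). Conversely, bounded error requires $3n_1\leq2\sigma+\omega+O(1)$ (Theorem \ref{thm.lower}). We do not determine which sequences between these two thresholds admit bounded error.

The proof in \cite{BCDL} reduces to bounded degrees and then treats each degree separately. Large degree classes are built on connected regular graphs of girth at least five, and small ones by a second method. Edges are then broken to link the classes, and the construction is revised to insert the vertices of degree one. Our main simplification is that girth plays no role: it is enough that no two cliques are joined twice (Lemma \ref{lem.cliques}). All bounded degrees can therefore be handled together. We sort the vertices, cut the list into cliques, join these in a path, attach the leaves, and add further edges greedily. This removes the regular graphs, the two cases, the divisibility adjustments and the relinking, and it gives an explicit constant.

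\paragraph{Related Work}
The closest work is \cite{BCDL} itself; we know of no later proof or correction of its theorem. We take from it the building blocks: nested events, cliques with a guest who pays nothing, bridges paid for equally by their ends, and leaves attached to hosts. Lemmas \ref{lem.best} and \ref{lem.matching} are versions of its Theorems 3.1, 3.4 and 4.3, and are proved here in full. Our counterexample does not affect its clustering bound.

Serving the largest remaining degree first goes back to Havel \cite{Havel} and Hakimi \cite{Hakimi}. The version with triangles is used for cactus graphs by Bar-Noy et al.\ \cite{BBPRR}. Grouping a sorted list so that rounding errors telescope is familiar from bin packing \cite{FL}. Finally, Catlin, Grossman, Hobbs and Lai \cite{CGHL} showed that a graph with $n$ vertices and $\kappa$ components, in which every edge is in a triangle, has at least $3(n-\kappa)/2$ edges; see also \cite{CMMM}. Our lower bound adds a parity term to this inequality.

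\section{The Event Game}

We recall the model of \cite{BCDL}. Each agent $w$ of a finite set $V$ holds finitely many \emph{events}. An event is a set $P\subseteq V$ with a rate $r>0$, and it costs $w$ the amount $r(b+c\,|P\setminus\{w\}|)$, where $b,c>0$. Let $M^w_{u,v}$ be the total rate of the events of $w$ that contain both $u$ and $v$. Distinct agents $u,v$ are neighbors if their \emph{meeting rate} $M_{u,v}=\sum_wM^w_{u,v}$ is at least $1$. We write $N_v$ for the set of neighbors of $v$.

\paragraph{Utility and Stability}
The utility of $v$ is $a|N_v|$ minus the cost of her events, where $a>0$. We put $\gamma=a/c$. A configuration of events is \emph{stable} if it is a Nash equilibrium, and its graph is then \emph{supportable}. The graph is \emph{$L$-supportable} if this can be achieved with each agent inviting at most $L$ others in total. Where \cite{BCDL} takes $b$ arbitrarily small, we need only $b\leq2a-c$.

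\section{A Criterion for Stability}

Fix the events of all agents other than $v$. The rate that $v$ must supply to be linked to $u$ is $E_{v,u}=\max\{0,\,1-\sum_{w\neq v}M^w_{u,v}\}$. For $S\subseteq V\setminus\{v\}$, define
\[
C_v(S)=c\sum_{u\in S}E_{v,u}+b\max_{u\in S}E_{v,u},\qquad f_v(S)=a|S|-C_v(S),
\]
where an empty maximum is $0$.

\begin{lemma}\label{lem.best}
Agent $v$ plays a best response if and only if she pays exactly $C_v(N_v)$ and $N_v$ maximizes $f_v$.
\end{lemma}
\begin{proof}
Let $R$ be the total rate of her events, and $p_u$ the total rate of those containing $u$. She pays $c\sum_{u\neq v}p_u+bR$, and
\begin{equation}\label{eq.rates}
R\geq p_u\geq M^v_{u,v}\geq E_{v,u}\qquad\text{for all }u\in N_v.
\end{equation}
Hence her utility is at most $f_v(N_v)$. Conversely, given $S$, let $t_1<t_2<\cdots$ be the positive values of $E_{v,u}$ on $S$, and let $t_0=0$. The events $\{v\}\cup\{u\in S:E_{v,u}\geq t_i\}$, held at rates $t_i-t_{i-1}$, link her to all of $S$ at cost $C_v(S)$. So her best possible utility is $\max_Sf_v(S)$.
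\end{proof}

Call a configuration \emph{tidy} if the following two conditions hold.
\begin{enumerate}
\item[(T1)] Every meeting rate is either exactly $1$ or at most $1/3$.
\item[(T2)] If $v$ holds any events, then their total rate is at most $1/2$, each consists of $v$ and some of her neighbors, and some neighbor attends all of them.
\end{enumerate}

\begin{lemma}\label{lem.tidy}
If $1/2<\gamma<2/3$ and $0<b\leq2a-c$, then every tidy configuration is stable.
\end{lemma}
\begin{proof}
For $u\in N_v$ we have $E_{v,u}=M^v_{u,v}\leq1/2$, so by (T2) agent $v$ pays exactly $C_v(N_v)$. For a non-neighbor $u$ we have $E_{v,u}\geq2/3$. Adding a neighbor to a set $S$ raises $f_v(S)$ by at least $a-(b+c)/2\geq0$. Deleting a non-neighbor raises it by at least $2c/3-a>0$. Thus $N_v$ maximizes $f_v$.
\end{proof}

One recipe will supply every part of our network.

\begin{lemma}\label{lem.cliques}
Let a graph consist of vertex-disjoint cliques together with a matching, whose edges we call \emph{bridges}. Suppose that each bridge joins two different cliques, and that no two cliques are joined twice. In each clique that is not a single vertex, let at least two members be designated as \emph{hosts}. Suppose that each end of a bridge is either a one-vertex clique or a host in a clique with at least three hosts. Then the graph has a tidy configuration in which only hosts and ends of bridges hold events.
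\end{lemma}
\begin{proof}
In a clique $Q$ with $h$ hosts, each host holds the event $Q$ at rate $1/h$. A host $v$ on a bridge $vv'$ adds $v'$ to this event, and also holds $\{v,v'\}$ at rate $1/2-1/h$. A one-vertex clique $v$ on a bridge $vv'$ holds $\{v,v'\}$ at rate $1/2$.

An event contains at most one agent outside its holder's clique, so two members of the same clique meet at rate exactly $1$. Members of different cliques $Q,Q'$ can meet only at events held by an end of the unique bridge $vv'$ with $v\in Q$ and $v'\in Q'$. The pair $v,v'$ meets at rate $1$. Any other member of $Q$ meets $v'$ only at the larger event of $v$, whose rate is at most $1/3$, and symmetrically for $Q'$ and $v$. No other pairs meet. So the configuration has the required graph and satisfies (T1) and (T2).
\end{proof}

\begin{fact}\label{fact.glue}
Suppose that two tidy configurations share exactly one agent, who holds events in at most one of them. Then their union is tidy, and its graph is the union of their graphs.
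\end{fact}
\begin{proof}
No pair meets in both configurations, and no agent holds events in both.
\end{proof}

\section{A Parity Obstruction}

This section shows why the original statement needs a correction. It is not used in the proof of Theorem \ref{thm.main}. A \emph{local bridge} is an edge that lies in no triangle.

\begin{lemma}\label{lem.matching}
If $\gamma<1$ and $b>0$, then the local bridges of a supportable graph form a matching.
\end{lemma}
\begin{proof}
In a stable configuration each agent $v$ pays exactly $C_v(N_v)$. By \eqref{eq.rates}, it follows that she invites only neighbors, that $M^v_{u,v}=E_{v,u}$ for $u\in N_v$, and that if she holds any events then some neighbor $y(v)$ attends all of them. Moreover, $E_{v,u}<\gamma$ for all $u\in N_v$. Otherwise, since $b>0$, deleting from $N_v$ all agents with the largest value of $E_{v,u}$ would strictly raise $f_v$.

Let $uv$ be a local bridge. No third agent invites both $u$ and $v$, so $M^u_{u,v}=1-E_{v,u}>0$. Suppose that $y=y(u)$ differs from $v$. Then $y\notin N_v$, yet the events of $u$ bring $v$ and $y$ together at rate at least $1-E_{v,u}$. Hence $E_{v,y}\leq E_{v,u}<\gamma$, and adding $y$ to $N_v$ strictly raises $f_v$, a contradiction. So the only possible local bridge at $u$ leads to $y(u)$.
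\end{proof}

\begin{theorem}\label{thm.lower}
Let $\gamma<1$ and $b>0$, and let $D$ be a sequence of $n$ positive integers. The degree sequence $D'$ of any connected supportable graph $G$ on $n$ vertices satisfies
\[
\|D-D'\|_1\geq\frac{3n_1-2\sigma-\omega}{3}-2,
\]
where $n_1$, $\sigma$ and $\omega$ are computed from $D$.
\end{theorem}
\begin{proof}
For a graph $H$ on the vertices of $G$, let $e(H)$, $\kappa(H)$ and $\odd(H)$ count its edges, components and vertices of odd degree. Put
\[
\Phi(H)=4e(H)+6\kappa(H)-\odd(H).
\]
Adding the missing edges of a triangle never lowers $\Phi$. Indeed, if $j\in\{1,2,3\}$ edges are added, then $\kappa$ falls by at most $j-1$, while $\odd$ rises by at most $2$ and is unchanged if $j=3$.

Let $G_0$ be obtained from $G$ by deleting its $\beta$ local bridges. It is a union of triangles and isolated vertices, and the empty graph has $\Phi=6n$, so $\Phi(G_0)\geq6n$. Since $G$ is connected, $\kappa(G_0)\leq\beta+1$. By Lemma \ref{lem.matching}, the local bridges have $2\beta$ distinct ends, each of odd degree in $G$ or in $G_0$. Hence $\odd(G_0)\geq2\beta-\odd(G)$, and
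\[
6n\leq4(e(G)-\beta)+6(\beta+1)-2\beta+\odd(G)=4e(G)+\odd(G)+6.
\]
With $\psi(d)=2d-6+\mathbf 1_{\{d\text{ odd}\}}$, this says that $\sum_i\psi(d_i')\geq-6$. On the other hand, $\sum_i\psi(d_i)=2\sigma+\omega-3n_1$. The theorem follows because $|\psi(d)-\psi(d')|\leq3|d-d'|$.
\end{proof}

\begin{cor}\label{cor.false}
Theorem 5.1 of \cite{BCDL} is false for $K=6$.
\end{cor}
\begin{proof}
Take $n_1=t$, $n_2=9t$ and $n_6=3t$, with no other entries. When $14$ divides $t$, this is the degree sequence of a disjoint union of cliques. It satisfies \eqref{A1}--\eqref{A3} with $K=6$, and has $\sigma=\omega=0$. By Theorem \ref{thm.lower} the error is at least $t-2$, which is unbounded.
\end{proof}

\section{Realizing Degree Sequences}

\begin{theorem}\label{thm.main}
Let $1/2<\gamma<2/3$ and $0<b\leq2a-c$. Let $D$ be a nonempty sequence of positive integers that satisfies \eqref{A1}, \eqref{A3} and $\sigma\geq0$; the last condition follows from \eqref{A2}. Then there is a connected $(K+3)$-supportable graph whose degree sequence $D'$ satisfies
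\[
\|D-D'\|_1\leq4(K+3)^2+\Delta/2.
\]
\end{theorem}

We first treat bounded degrees.

\begin{lemma}\label{lem.core}
Take $m\geq1$ vertices with targets $s_v\in\{3,\dots,L\}$, and $\ell\leq m/3$ further vertices, called leaves. On these vertices there is a connected graph with a tidy configuration and maximum degree at most $L$, in which the leaves have degree $1$ and the other vertices satisfy $\sum_v|\deg v-s_v|\leq3L^2$.
\end{lemma}
\begin{proof}
List the $m$ vertices by decreasing target and cut the list into consecutive blocks. The size of a block is the target of its first vertex, except that the last block may be incomplete. If it has at most two vertices, split it into singletons. Make each block a clique whose members, unless it is a singleton, are all hosts. Call a vertex of a block \emph{free} while it lies on no bridge. Add bridges as follows, always using free vertices of the blocks.
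\begin{enumerate}
\item Join the blocks in a path, with any singletons at its ends.
\item Join each leaf to a free vertex. This is possible because a block of size $q\geq3$ still has at least $q-2\geq q/3$ free vertices, which gives at least $(m-2)/3>\ell-1$ in total.
\item While two blocks with free vertices are not yet joined, join them.
\end{enumerate}
The graph is connected, and Lemma \ref{lem.cliques} applies with the leaves as one-vertex cliques.

A vertex of a block $Q$ has degree $|Q|$, or $|Q|-1$ if it is still free. The blocks with free vertices are pairwise joined, and each lies on at most $L-1$ bridges. So there are at most $L$ such blocks, and at most $L^2$ free vertices. In a complete block $Q$, the difference $|Q|-s_v$ lies between $0$ and $\max_Qs-\min_Qs$. As the list is sorted, these ranges sum to at most $L$, so the differences sum to at most $L^2$. Fewer than $L$ vertices lie outside complete blocks, and each contributes at most $L$.
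\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The hypotheses force $K\geq3$. Otherwise \eqref{A1} gives $\sigma\leq-3n_{\geq3}$, so $\sigma\geq0$ gives $n_{\geq3}=0$ and then $n_2=0$, and \eqref{A3} makes $D$ empty. Put $L=K+3$.

Change $\lceil\Delta/4\rceil\leq n_1$ of the ones in $D$ into threes. This preserves the hypotheses, moves $D$ by at most $\Delta/2+2$, and ensures that
\begin{equation}\label{eq.room}
3n_1\leq\sigma+\omega.
\end{equation}
It now suffices to realize the new sequence with error at most $4L^2-2$.

\smallskip
\noindent{\bf Step 1: The greedy reduction.}
Initially each vertex with $d_i\geq2$ is \emph{active} and has \emph{demand} $r_i=d_i$. The other vertices are \emph{waiting leaves}. In each move, let $g$ be an active vertex of largest demand, and choose a set $T$ by the first of the following rules that applies. Stop if neither does.
\begin{enumerate}
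\item[(a)] If two active vertices have demand $2$, let $T$ consist of two such vertices.
\item[(b)] If $r_g>L$ and, for some $3\leq k\leq K$, at least $k$ active vertices have demand $k$, let $T$ consist of $k$ of them. However, if $k\geq4$ and a leaf is waiting, take only $k-1$ of them, and join each to its own waiting leaf while the supply lasts.
\end{enumerate}
Make $T\cup\{g\}$ a clique with hosts $T$ and \emph{guest} $g$. Retire $T$ and its leaves, and lower $r_g$ by $|T|$. We call the clique with its leaves a \emph{piece}.

Move (b) leaves its guest with demand at least $4$, so no move (a) ever follows a move (b). Move (a) preserves the sum of $r_i-3$ over active vertices, which starts at $\sigma\geq0$. Hence $r_g\geq4$ before every move (a). In both cases, then, $g\notin T$ and all demands remain at least $2$. The process ends with $m\geq1$ active vertices and some number $\ell$ of waiting leaves.

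\smallskip
\noindent{\bf Step 2: The remaining demands.}
Let $X$ be the number of active vertices with demand at most $K$, and $Y$ the total demand of the other active vertices. Initially $X\geq Y$, by \eqref{A1}. This inequality persists: if $Y>0$ then $r_g>K$, so a move lowers $X$ by at most $|T|$ and $Y$ by at least $|T|$.

At the end, at most one demand equals $2$. If some demand exceeds $L$, then each $k\leq K$ occurs fewer than $k$ times as a demand, so $Y\leq X\leq K^2$. Let $s_v$ be the element of $\{3,\dots,L\}$ nearest to the final demand $r_v$. Then $\sum_v|r_v-s_v|\leq K^2+1$, where the sum is over active vertices.

\smallskip
\noindent{\bf Step 3: The remaining leaves.}
We claim that $3\ell\leq m$, and may assume that $\ell>0$. Suppose first that every retired vertex with $d_i\geq4$ had demand at least $4$ when it retired. Then each took a leaf with it. If there are $j$ such vertices, \eqref{A3} gives $m\geq n_{\geq4}-j\geq3(n_1-j)\geq3\ell$.

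Otherwise, some vertex $v$ fell below demand $4$ and later retired. It fell in a move (a), when the largest demand was at most $5$. No move (b) can precede or follow that move. So $v$ retired with demand $2$, and was earlier a guest with demand $4$. Hence all final demands are at most $4$. Moves (a) preserve parities and retire only vertices of even demand, so $\omega$ active vertices end with demand $3$. They also preserve the sum of $r_i-3$, so at least $\sigma$ end with demand $4$. By \eqref{eq.room}, $m\geq\sigma+\omega\geq3\ell$.

\smallskip
\noindent{\bf Step 4: Assembling the network.}
Apply Lemma \ref{lem.core} to the active vertices and waiting leaves, and then add the pieces in reverse order of creation. Each piece meets the graph built so far only in its guest. By Lemma \ref{lem.cliques}, it has a tidy configuration in which the guest holds no event. So the resulting graph is connected, and it is supportable by Fact \ref{fact.glue} and Lemma \ref{lem.tidy}. Each agent holds events in at most one part, where her degree is at most $L$. The graph is therefore $L$-supportable.

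A vertex gains as a guest exactly as many neighbors as it loses demand. When it retires, its degree in that piece equals its remaining demand. The only exception is the move, if any, in which the leaves run out, where fewer than $K$ vertices fall short by one. Every leaf has degree $1$. The total error is at most $K+(K^2+1)+3L^2\leq4L^2-2$.
\end{proof}

\begin{cor}\label{cor.zero}
Let $\gamma$ and $b$ be as in Theorem \ref{thm.main}, and assume \eqref{A1}--\eqref{A3}. Suppose also that either $n_1=0$ or $n_2\leq\sum_{d_i\geq6}2\lfloor(d_i-3)/2\rfloor$. Then the conclusion of \cite[Theorem 5.1]{BCDL} holds with $C_K=4(K+3)^2$.
\end{cor}
\begin{proof}
If $n_1=0$ then $\Delta=0$. In the second case $\sigma\geq n_4+n_6+\cdots$, so $\sigma+\omega\geq n_{\geq4}\geq3n_1$, and again $\Delta=0$.
\end{proof}

The next statement contains \cite[Corollary 5.2]{BCDL}.

\begin{cor}\label{cor.power}
Let $\gamma$ and $b$ be as in Theorem \ref{thm.main}, and let $\alpha>2$ and $A>0$. Suppose that $D$ satisfies \eqref{A2} and \eqref{A3}, that $n_3=\lfloor A3^{-\alpha}\rfloor$, and that $n_k\leq Ak^{-\alpha}$ for $k\geq4$. Then, for some $K$ depending only on $\alpha$, there is a connected $(K+3)$-supportable graph with $\|D-D'\|_1\leq4(K+3)^2$.
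\end{cor}
\begin{proof}
Choose $K\geq3$ with $\sum_{k>K}k^{1-\alpha}\leq3^{-\alpha}$. The integer $\sum_{k>K}kn_k$ is then at most $n_3$, which gives \eqref{A1}. Likewise $n_6+n_8+\cdots\leq n_3$, because $\sum_{j\geq3}(3/(2j))^2<1$. By \eqref{A2} we have $\sigma\geq n_4$. Hence $\sigma+\omega\geq n_{\geq4}\geq3n_1$, and $\Delta=0$.
\end{proof}

\begin{remark}
The counterexample enters the proof in \cite{BCDL} at its Step 1. That step lowers degrees two at a time, so a vertex of even degree cannot stop at $3$. Under \eqref{A2} it may be driven down to $2$, although \eqref{A3} still counts on it to carry leaves. Whenever that step keeps all vertices of degree at least $4$ at degree at least $3$, we have $\sigma\geq n_4+n_6+\cdots-1$. Then $\Delta\leq1$, and Theorem \ref{thm.main} gives the conclusion claimed there.
\end{remark}

\begin{remark}
When $\sigma=0$, Theorems \ref{thm.lower} and \ref{thm.main} place the least possible error between $\Delta/3-2$ and $\Delta/2+4(K+3)^2$. The term in $\Delta$ is the price of connectivity. Without that requirement, one can apply Theorem \ref{thm.main} to the entries $d_i\geq2$ and pair off the leaves by bridges, for an error of at most $4(K+3)^2+1$.
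\end{remark}

\section{Future Directions}

Under \eqref{A1}--\eqref{A3} with $K$ fixed, bounded error is possible when $3n_1\leq\sigma+\omega+O(1)$, and is impossible unless $3n_1\leq2\sigma+\omega+O(1)$. Where is the true boundary, and does it depend on $\gamma$? An answer may require understanding which triangles with a common edge can carry bridges at equilibrium. We also do not know whether the quadratic dependence on $K$ in Theorem \ref{thm.main} can be improved.

\end{document}
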